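\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\hT}{\widehat\Theta}
\newcommand{\hS}{\widehat\Sigma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\poly}{poly}

\title{A Short Proof of Bootstrap Validity for\\ Dynamic Graph Change Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sudden changes in a time-varying Gaussian graphical model can be tested by bootstrapping a supremum over times and edges. The main theorem of Ji et al.\ (2020) says that this test has the nominal asymptotic level. We give a short proof that uses no empirical process theory and quotes no Gaussian approximation, comparison or anti-concentration theorem. Given the observation times, the statistic is close to a finite maximum of Gaussian quadratic forms, and integration by parts compares this maximum directly with the bootstrap. The statement needs a correction: under the printed bandwidth condition $nh^3\to0$, the type I error can tend to one. Within the published scaling conditions, we show that the conclusion holds for all edge sets if and only if $nh^3\log(np)\to0$. This is automatic for the recommended bandwidth $h\asymp n^{-0.4}$.
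\end{abstract}

\section{INTRODUCTION}

A network observed over time may drift smoothly, or it may jump. To tell these cases apart in brain imaging data, \citet{Ji} estimate a $p\times p$ precision matrix on each side of every time point, using $n$ observations and a bandwidth $h$. They calibrate the largest standardized difference by a Gaussian multiplier bootstrap. Their main result, Theorem 2 of that paper, asserts that this procedure controls the type I error.

\subsection{Motivation}

The published argument treats the statistic as the supremum of a general empirical process, and it depends on the coupling theory for such processes. The problem has more structure than that. Once the observation times are fixed, the data form one Gaussian vector, and the leading term of the statistic is quadratic in it. Quadratic forms satisfy an exact integration by parts formula, as does the bootstrap. It is therefore enough to check that the matrices in the two formulas are close.

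\subsection{Related Works}

The proof of \citet{Ji} adapts that of \citet{Tan}, which passes through four intermediate processes. It applies two coupling theorems, Theorems A.1 and A.2 of \citet{CCK14}. We know of no other proof of the result. Sharper general approximation theorems are now available \citep{CCKK,LM}, but citing them would move the main difficulty into their proofs.

The closest work to our argument is \citet{Koike}. Building on \citet{NP} and \citet{CCK15}, he approximates maxima of Gaussian quadratic forms by integration by parts, with applications to the bootstrap and to kernel confidence bands. Our Lemma~\ref{lem:compare} is a variant of his Theorem 2.1 with a worse logarithmic factor, and we do not claim the inequality as new. We prove it with the logistic smoother of \citet{McFadden}. This smoother is also used by \citet{CCKK}, who likewise obtain Gaussian anti-concentration by integration by parts. Our treatment of the estimator repeats short arguments of \citet{CLIME} and \citet{Neykov}. A logarithmic margin in undersmoothing is familiar from confidence bands \citep{CCK14}.

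Our proof departs from the published route in three ways. 1.~We condition on the times and use one explicit finite index set, so there are no function classes or entropy bounds. 2.~We compare the statistic with the bootstrap once, with no Gaussian process in between. 3.~One moment bound for polynomials controls every estimation error.

\subsection{Time-varying Gaussian Graphical Models}

Let $(t_i,X_i)$, $i\in[n]$, be independent. The time $t_i$ has density $f_T$ on $[0,1]$, and $X_i\mid t_i\sim N_p(0,\Sigma(t_i))$ with $p\ge2$. Put $\Theta=\Sigma^{-1}$, and write $\Sigma^\pm(t),\Theta^\pm(t)$ for right and left limits. A single subscript on a matrix denotes a column. The \emph{windows} of $t$ are $(t,t+h)$ and $(t-h,t)$. With $K(x)=\frac34(1-x^2)_+$, define
\[
K_i^\pm(t)=K\Big(\frac{t_i-t}{h}\Big)\mathbf 1\{\pm(t_i-t)>0\},\qquad
w_i^\pm(t)=\frac{K_i^\pm(t)}{\sum_lK_l^\pm(t)},\qquad
\hS^\pm(t)=\sum_iw_i^\pm(t)X_iX_i^T.
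\]
For each time and side, both omitted from the notation here, the CLIME column $\hT_j$ is any minimizer of $\|\theta\|_1$ subject to $\|\hS\theta-e_j\|_\infty\le\lambda$. The de-biased estimator and the tuning parameter are
\begin{equation}\label{eq:debias}
\hT^d_{jk}=\hT_{jk}-\frac{\hT_j^T(\hS\hT_k-e_k)}{\hT_j^T\hS_j},
\qquad
\lambda=C_2\Big(h+\sqrt{\log(np/\sqrt h)/(nh)}\Big),
\end{equation}
where $C_2$ is a sufficiently large constant.

\subsection{Our Contributions}

1.~We prove validity of the test with an explicit error bound and under weaker growth and smoothness conditions. Apart from elementary Gaussian facts, we quote only the inequalities of Chernoff and Rosenthal. 2.~We show that the printed bandwidth condition is insufficient, and that the one in our proof is necessary. This second part is not used in the validity proof.

\section{METHODS}

In this section we recall the procedure of \citet{Ji} in the notation of our proof.

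\subsection{Test Statistic for Graph Change}

Let $E(t)\subset[p]^2$ be the nonrandom set of pairs tested at time $t$, and let $E$ be the set of triples $u=(t,j,k)$ with $(j,k)\in E(t)$. The estimated scores and the normalization are
\[
\hat g_u^\pm(x)=\hT_j^\pm(t)^T\big(xx^T\hT_k^\pm(t)-e_k\big),\qquad
\tilde\sigma_u^2=\sum_\pm\sum_iw_i^\pm(t)\,\hat g_u^\pm(X_i)^2 .
\]
With independent standard normal multipliers $\xi_i$, set
\[
T_u=\frac{\sqrt{nh}}{\tilde\sigma_u}\sum_\pm\pm\big(\hT_{jk}^{d\pm}(t)-\Theta_{jk}^\pm(t)\big),\qquad
B_u=\frac{\sqrt{nh}}{\tilde\sigma_u}\sum_\pm\pm\sum_iw_i^\pm(t)\,\hat g_u^\pm(X_i)\,\xi_i .
\]
The test statistic is $U_E=\sup_{u\in E}|T_u|$, and its bootstrap version is $U_E^B=\sup_{u\in E}|B_u|$. As usual, these suprema are taken to be measurable.

\subsection{Hypothesis Testing}

The null hypothesis is that $\Theta^+(t)=\Theta^-(t)$ for all $t$. The centering in $T_u$ then cancels, and $U_E$, $U_E^B$ are the statistics (10), (11) of \citet{Ji}. The critical value is
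\[
\hat c=c(1-\alpha,E)=\inf\{x:\PP(U_E^B\le x\mid\text{data})\ge1-\alpha\},\qquad 0<\alpha<1.
\]

Call a nonempty $E$ \emph{admissible} if the windows of each of its times lie in $[0,1]$ and contain no jump of $\Sigma$. Under the null hypothesis this asks only that $h\le t\le1-h$. It thus covers, for large $n$, every fixed $[a,b]\subset(0,1)$, which is the range in Theorem 1 of \citet{Ji}. Some restriction at the boundary is unavoidable, because the statistic is undefined for $t\le\min_it_i$.

\section{THEORETICAL RESULTS}

We state the results here and prove the two theorems in the supplementary notes below. Every $\Theta(t)$ is assumed to lie in
\[
\mathcal U_{s,m,M}=\Big\{\Theta\succ0:\ \lambda_{\min}(\Theta)>m,\ \|\Theta\|_2\le\rho,\ \max_j\|\Theta_j\|_0\le s,\ \max_j\|\Theta_j\|_1\le M\Big\}.
\]
Here $m,\rho,M$ are positive constants, while $p$ and $s$ may grow with $n$. We need only the following consequences of the two assumptions of \citet{Ji}.

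\begin{assumption}\label{as:1}
There are constants with $0<\underline f_T\le f_T\le\overline f_T<\infty$ on $[0,1]$.
\end{assumption}

\begin{assumption}\label{as:2}
The function $\Sigma$ has finitely many jumps. On each interval without a jump, its entries are Lipschitz with a fixed constant $M_\sigma$.
\end{assumption}

The published theorem assumes, for a polynomial $\poly(s)$ that is left unspecified,
\begin{equation}\label{eq:printed}
nh^3=o(1),\qquad
\poly(s)\sqrt{\frac{\log^4(np/\sqrt h)}{nh^2}}+\poly(s)\frac{\log^8(p/h)\log^2(ns)}{nh}=o(1),
\end{equation}
and concludes that
\begin{equation}\label{eq:level}
\limsup_{n\to\infty}\ \sup_{\Theta(\cdot)\in\mathcal U_{s,m,M}}\PP\big(U_E\ge c(1-\alpha,E)\big)\le\alpha .
\end{equation}
It also invokes the conditions of a corollary in its supplement, which was not available to us. We read these as the standing conditions of its main text: the two assumptions, the parameter space, and the choice of $\lambda$ in \eqref{eq:debias}. Throughout, $L=\log(np)$.

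\begin{theorem}\label{th:main}
Let Assumptions \ref{as:1}--\ref{as:2} hold, and suppose that $nh^3=o(1)$ and $s^2L^7=o(nh)$. There is a constant $C$ such that, for all large $n$, uniformly over $\Theta(\cdot)\in\mathcal U_{s,m,M}$ and admissible $E$,
\[
\PP\big(U_E\ge c(1-\alpha,E)\big)\le\alpha+C\Big(\frac{s^2L^7}{nh}\Big)^{1/6}+C\sqrt{nh^3L}.
\]
The same holds for the unnormalized statistics, in which $\tilde\sigma_u$ is replaced by $1$.
\end{theorem}

The last term comes from the smoothing bias, and the next theorem shows that it cannot be dropped. Fix $\gamma>0$, $0<a<b<1$, and a positive definite $2\times2$ matrix $S_0$ that is not diagonal. Let $S$ be the leading $p\times p$ part of $\operatorname{diag}(S_0,S_0,\dots)$, and let $E_0=\{(2l-1,2l):1\le l\le p/2\}$. The model
\begin{equation}\label{eq:model}
\Sigma(t)=(1+\gamma t)S
\end{equation}
is smooth, has sparsity $2$, and satisfies the null hypothesis.

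\begin{theorem}\label{th:sharp}
Consider the model \eqref{eq:model} under the conditions of Theorem~\ref{th:main}.
\begin{enumerate}
\item[(a)] If $nh^3L\not\to0$ and $E=([a,b]\cap2h\mathbb Z)\times E_0$, then $\limsup_n\PP(U_E\ge\hat c)>\alpha$.
\item[(b)] If $nh^3L/\log^2L\to\infty$ and $E=[a,b]\times E_1$ with $E_0\subset E_1\subset\operatorname{supp}(S^{-1})$, then $\PP(U_E\ge\hat c)\to1$.
\end{enumerate}
\end{theorem}

For example, $p=s=2$ and $h=n^{-1/3}(\log n)^{-1/6}$ satisfy \eqref{eq:printed} for every polynomial. By (b), the type I error tends to one, whether the single edge or all pairs are tested. Together, the theorems determine when the published statement holds.

\begin{corollary}
Assume \eqref{eq:printed} with $\poly(s)=s$, or any larger polynomial, and Assumptions \ref{as:1}--\ref{as:2}. If $nh^3L\to0$, then \eqref{eq:level} holds uniformly over admissible $E$. Otherwise \eqref{eq:level} fails for some admissible $E$, in every parameter class containing a model \eqref{eq:model}.
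\end{corollary}

\begin{proof}
By \eqref{eq:printed}, $s^2L^4=o(nh^2)$. Squaring gives $s^4L^8=o(nh\cdot nh^3)=o(nh)$, so both theorems apply.
\end{proof}

\noindent\textbf{Remark.} Under \eqref{eq:printed} we have $(nh^3L)^4=o(n^5h^{14})$. Hence no condition has to be added when $h=O(n^{-5/14})$, which includes the choice $h\asymp n^{-0.4}$ of \citet{Ji}. If $p$ is polynomial in $n$, the same is true for $h\asymp n^{-\beta}$ throughout their range $1/3<\beta<1/2$.

\section{DISCUSSION}

The proof is short for two reasons. The data are Gaussian, so a single identity yields the normal approximation, the bootstrap comparison and the anti-concentration bound. Also, the claim is one-sided. Discarding indices can only lower the bootstrap quantile, so the bootstrap process never has to be controlled between the selected times.

The argument does not cover non-Gaussian data, and we have not optimized the exponent $1/6$. Our necessity result concerns validity for all edge sets. A particular edge set, such as one on which $\Theta$ is constant, may tolerate a larger bandwidth.

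\appendix
\section*{SUPPLEMENTARY NOTES}

Write $\nu=nh$ and $r=\sqrt{L/\nu}$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and those denoted by $C$, depend only on the constants in the assumptions and on $C_2$. The hypotheses of Theorem~\ref{th:main} give, for large $n$,
\[
n^{-1}\le h\le r,\qquad n^{-1}\le r^2,\qquad\lambda\asymp r,\qquad L^7\le\nu,\qquad srL^3\to0 .
\]

\section{PROOF OF THEOREM \ref{th:main}}

\subsection{Two Lemmas}

\begin{lemma}\label{lem:compare}
Let $Z\sim N(0,A)$, let $q_1,\dots,q_N$ be quadratic forms, and put
\[
W_u=q_u(Z)-\E q_u(Z),\qquad\tau_{uv}=\tfrac12\nabla q_u(Z)^TA\,\nabla q_v(Z).
\]
Then $\E\tau=\Cov W$. Suppose that $G\sim N(0,\Gamma)$ has $\Gamma_{uu}\asymp1$, that $\E\|\tau-\Gamma\|_{\max}\le\Delta$ with $\Delta>0$, and that $\ell\ge\log(2N)$. Then for all $\mu\in\mathbb R^N$ and $x,y\in\mathbb R$,
\[
\big|\PP(\|W+\mu\|_\infty\le x)-\PP(\|G+\mu\|_\infty\le y)\big|\lesssim|x-y|\sqrt\ell+\ell\Delta^{1/3}+e^{-\ell}.
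\]
\end{lemma}

\begin{proof}
Since $q_u(Z)=\frac12Z^T\nabla q_u(Z)$, Gaussian integration by parts gives, for smooth $\varphi$ with bounded gradient,
\begin{equation}\label{eq:ibp}
\E[W_u\varphi(W)]=\sum_v\E[\tau_{uv}\partial_v\varphi(W)],\qquad
\E[G_u\varphi(G)]=\sum_v\Gamma_{uv}\E[\partial_v\varphi(G)].
\end{equation}
Linear $\varphi$ yields $\E\tau=\Cov W$. Append the negatives of all coordinates of $W$, $G$ and $\mu$. Each norm becomes a maximum of $2N\le e^\ell$ coordinates, and $\Delta$ is unchanged. For $\beta>0$ define
\[
\psi=\psi_x(z)=\frac1{1+\sum_ue^{\beta(z_u+\mu_u-x)}},\qquad
\pi_u=e^{\beta(z_u+\mu_u-x)}\psi,\qquad H(x)=\E\psi_x(G).
\]
Then $\sum_u\pi_u=1-\psi$, and
\[
\partial_x\psi=\beta\psi(1-\psi),\qquad
\partial_v\pi_u=\beta(\delta_{uv}\pi_u-\pi_u\pi_v),\qquad
\partial_{uv}\psi=\beta^2\psi(2\pi_u\pi_v-\delta_{uv}\pi_u).
\]

First, $H$ is increasing and $O(\sqrt\ell)$-Lipschitz. Indeed, \eqref{eq:ibp} and $\Gamma_{uv}\le(\Gamma_{uu}+\Gamma_{vv})/2$ give
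\[
\sqrt\ell\gtrsim\E\|G\|_\infty\ge\E\sum_uG_u\pi_u(G)
=\beta\,\E\Big[\sum_u\Gamma_{uu}\pi_u-\sum_{u,v}\Gamma_{uv}\pi_u\pi_v\Big]
\ge\beta\,\E\Big[\psi\sum_u\Gamma_{uu}\pi_u\Big]\gtrsim H'(x).
\]

Second, take $G$ independent of $Z$ and put $V_\theta=\sqrt\theta\,W+\sqrt{1-\theta}\,G$. By \eqref{eq:ibp} and $\sum_{u,v}|\partial_{uv}\psi|\le3\beta^2$, for $0<\theta<1$,
\[
\Big|\frac d{d\theta}\E\psi_x(V_\theta)\Big|
=\frac12\Big|\sum_{u,v}\E\big[(\tau_{uv}-\Gamma_{uv})\partial_{uv}\psi_x(V_\theta)\big]\Big|\le\frac32\beta^2\Delta .
\]
Hence $|\E\psi_x(W)-H(x)|\le\frac32\beta^2\Delta$.

Finally, the definition of $\psi$ shows that
\[
\psi_{x-2\ell/\beta}(z)-e^{-\ell}\le\mathbf 1\{\max_u(z_u+\mu_u)\le x\}\le\psi_{x+2\ell/\beta}(z)+e^{-\ell}.
\]
So the two probabilities are within $O(\ell^{3/2}/\beta+\beta^2\Delta+e^{-\ell})$ of $H(x)$ and $H(y)$, respectively. Take $\beta=\ell^{1/2}\Delta^{-1/3}$.
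\end{proof}

For a polynomial $P$, let $|P|_1$ be the sum of the absolute values of its coefficients. Note that $|PQ|_1\le|P|_1|Q|_1$.

\begin{lemma}\label{lem:moment}
Condition on $t_1,\dots,t_n$. Consider at most $e^{O(L)}$ sums $\sum_i\omega_i\{P_i(X_i)-\E P_i(X_i)\}$, with nonrandom weights and polynomials satisfying
\[
0\le\omega_i\lesssim1/\nu,\qquad\textstyle\sum_i\omega_i\lesssim1,\qquad\deg P_i\le4,\qquad|P_i|_1\lesssim1 .
\]
Their largest absolute value $R$ satisfies $\E R\lesssim r$ and $\PP(R>Cr)\le1/n$.
\end{lemma}

\begin{proof}
Rosenthal's inequality \citep[Theorem 4.1]{Pinelis} states that, for independent centered $Y_i$ and $q\ge2$, with $\|Y\|_q=(\E|Y|^q)^{1/q}$ and an absolute constant,
\[
\Big\|\sum_iY_i\Big\|_q\lesssim\sqrt q\,\Big(\sum_i\E Y_i^2\Big)^{1/2}+q\Big(\sum_i\E|Y_i|^q\Big)^{1/q}.
\]
The coordinates of $X_i$ are Gaussian with variance at most $1/m$, so $\|P_i(X_i)\|_q\lesssim q^2$ by H\"older's inequality. For $q=L$, each sum therefore has norm $\lesssim r+n^{1/L}L^3/\nu\lesssim r$. Thus $\|R\|_L\lesssim(e^{O(L)})^{1/L}r\lesssim r$, and Markov's inequality gives $\PP(R>Cr)\le e^{-L}$.
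\end{proof}

\subsection{Proof of the Theorem}

\paragraph{Step 1: Fixing the times.}
Divide $[0,1]$ into $\lceil5/h\rceil$ equal cells. By Chernoff's bound, the number of $t_i$ in a given cell is within a factor $2$ of its mean, which is $\asymp\nu$, except with probability $2e^{-\nu/C}$. With probability at least $1-1/n$, this holds for all cells and the $t_i$ are distinct. \emph{From now on we condition on such times.}

Each window of $t\in[h,1-h]$ meets $O(1)$ cells. Its middle half, where the kernel is bounded below, contains a whole cell. Hence $\sum_iK_i^\pm(t)\asymp\nu$, and
\begin{equation}\label{eq:weights}
w_i^\pm(t)\lesssim\frac1\nu,\qquad\sum_iw_i^\pm(t)^2\asymp\frac1\nu,\qquad
\|w^\pm(t)-w^\pm(t')\|_1\lesssim\frac{t'-t}h+\frac{\#\{i:t\le t_i\le t'\}}\nu
\end{equation}
for $h\le t\le t'\le1-h$. The last bound holds because $K$ is bounded and Lipschitz, and the indicator in $K_i^\pm$ changes only if $t_i\in[t,t']$.

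Now cut $[0,1]$ at the $t_i$ and at the multiples of $n^{-3}$. Call the cut points, and the open intervals between them, \emph{pieces}. For each piece and each pair $(j,k)$, select one $(t,j,k)\in E$ with $t$ in that piece, if there is one. This gives a set $I\subset E$ with $|I|\lesssim n^3p^2$. Every $u'=(t',j,k)\in E$ has a representative $u=(t,j,k)\in I$ in its piece, and
\begin{equation}\label{eq:rep}
\|w^\pm(t')-w^\pm(t)\|_1\lesssim n^{-2},\qquad\Theta^+(t')-\Theta^-(t')=\Theta^+(t)-\Theta^-(t).
\end{equation}
For the equality, note that if $t\ne t'$, each lies in a window of the other, so neither is a jump.

\paragraph{Step 2: The quadratic forms.}
For $u=(t,j,k)\in I$, define $g_u^\pm$ as $\hat g_u^\pm$ with $\Theta$ in place of $\hT$. Then $|g_u^\pm|_1\lesssim1$. Up to an additive constant, $g_u^\pm(X_i)$ is a product of two centered jointly Gaussian variables. If $t_i$ lies in the corresponding window, then $\|\Sigma(t_i)-\Sigma^\pm(t)\|_{\max}\lesssim h$, so the Gaussian fourth moment formula gives
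\begin{equation}\label{eq:score}
\E g_u^\pm(X_i)=O(h),\qquad\E g_u^\pm(X_i)^2=d_u^\pm+O(h),\qquad
d_u^\pm:=\Theta_{jj}^\pm(t)\Theta_{kk}^\pm(t)+\Theta_{jk}^\pm(t)^2\asymp1 .
\end{equation}
Put $\sigma_u^2=d_u^++d_u^-$, and define a centered variable $W_u$ and a number $\mu_u$ by
\[
W_u+\mu_u=-\frac{\sqrt\nu}{\sigma_u}\sum_\pm\pm\sum_iw_i^\pm(t)\,g_u^\pm(X_i).
\]
The vector $W=(W_u)_{u\in I}$ has the form in Lemma~\ref{lem:compare}, with $Z=(X_1,\dots,X_n)$. By \eqref{eq:weights} and \eqref{eq:score}, $\Var W_u\asymp1$ and $|\mu_u|\lesssim\sqrt{nh^3}$.

\paragraph{Step 3: One good event.}
Apply Lemma~\ref{lem:moment} to all monomials of degree at most $4$ and all weights
\[
\omega_i=w_i^\epsilon(t)\quad\text{or}\quad\omega_i=\nu\,w_i^\epsilon(t)\,w_i^{\epsilon'}(\bar t),
\]
where $\epsilon,\epsilon'$ are signs and $t,\bar t$ are times occurring in $I$. Let $\mathcal A$ be the event that $R\le Cr$ and $\max_i\|X_i\|_\infty^4\le n$. Then $\PP(\mathcal A^c)\le1/n+2np\,e^{-m\sqrt n/2}\le2/n$.

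On $\mathcal A$, expanding into monomials gives, for these weights,
\begin{equation}\label{eq:plug}
\Big|\sum_i\omega_i\widehat P(X_i)-\sum_i\omega_i\E P(X_i)\Big|\lesssim|\widehat P-P|_1+r|P|_1 .
\end{equation}
Here $P$ and $\widehat P$ have degree at most $4$, and $\widehat P$ may depend on the data. By \eqref{eq:rep}, replacing $w^\pm(t)$ by $w^\pm(t')$ changes the first sum by only $O(|\widehat P|_1/n)$.

\paragraph{Step 4: Linearization.}
Work on $\mathcal A$. Fix $u'\in E$, its representative $u$, and a side. In this step, \emph{estimators are evaluated at $t'$ and population quantities at $t$}. In this way no continuity of the CLIME solution is needed.

Step 3 gives $\|\hS-\Sigma\|_{\max}\lesssim r+h\lesssim r$, with a constant free of $C_2$. For large $C_2$ we thus have $M\|\hS-\Sigma\|_{\max}\le\lambda$. Every $\Theta_j$ is then feasible, so $\|\hT_j\|_1\le\|\Theta_j\|_1\le M$. The error
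\[
\hT_j-\Theta_j=\Theta\big\{(\Sigma-\hS)\hT_j+(\hS\hT_j-e_j)\big\}
\]
has entries of size at most $2M\lambda$. Since $\|\hT_j\|_1\le\|\Theta_j\|_1$, its $\ell_1$ norm off the support of $\Theta_j$ is at most its $\ell_1$ norm on that support. Hence $\|\hT_j-\Theta_j\|_1\le4Ms\lambda$. Using Step 3 and \eqref{eq:score} for the second relation, we obtain
\begin{equation}\label{eq:close}
|\hat g_{u'}^\pm-g_u^\pm|_1\lesssim sr,\qquad\tilde\sigma_{u'}^2=\sigma_u^2+O(sr).
\end{equation}

Let $\zeta=\hT_j/(\hT_j^T\hS_j)$. The denominator is within $\lambda$ of $1$, so $\|\zeta-\Theta_j\|_1\lesssim sr$ and $\|e_j-\hS\zeta\|_\infty\lesssim r$. Rearranging \eqref{eq:debias},
\[
\hT_{jk}^d-\Theta_{jk}=(e_j-\hS\zeta)^T(\hT_k-\Theta_k)-\zeta^T(\hS\Theta_k-e_k)
=-\Theta_j^T(\hS\Theta_k-e_k)+O(sr^2).
\]
The leading term is $O(r)$, and it equals $-\sum_iw_i(t)g_u(X_i)+O(1/n)$. Subtract the two sides, and use \eqref{eq:rep} and \eqref{eq:close}. Uniformly over $u'\in E$,
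\begin{equation}\label{eq:linear}
|T_{u'}-W_u-\mu_u|\lesssim\sqrt\nu\,sr^2=sr\sqrt L .
\end{equation}
Thus $U_E<\|W\|_\infty+\delta$ on $\mathcal A$, where $\delta=C(sr\sqrt L+\sqrt{nh^3})$.

\paragraph{Step 5: The bootstrap covariance.}
Given the data, $B_I=(B_u)_{u\in I}$ is centered Gaussian. For $u,v\in I$ with times $t,\bar t$, its covariance is
\[
\widehat\Gamma_{uv}=\frac1{\tilde\sigma_u\tilde\sigma_v}\sum_{\epsilon,\epsilon'=\pm}\epsilon\epsilon'\sum_i\nu\,w_i^\epsilon(t)w_i^{\epsilon'}(\bar t)\,(\hat g_u^\epsilon\hat g_v^{\epsilon'})(X_i).
\]
The same formula, with $\sigma$ for $\tilde\sigma$, gives $\Cov(W_u,W_v)$ and $\tau_{uv}$ when its last factor is replaced, respectively, by
\[
\E(g_u^\epsilon g_v^{\epsilon'})(X_i)+O(h^2)\qquad\text{and}\qquad
\tfrac12\nabla g_u^\epsilon(X_i)^T\Sigma(t_i)\nabla g_v^{\epsilon'}(X_i).
\]
By \eqref{eq:plug} and \eqref{eq:close}, $\|\widehat\Gamma-\Cov W\|_{\max}\lesssim sr$ on $\mathcal A$. In particular $\widehat\Gamma_{uu}\asymp1$. The second expression is a quadratic polynomial in $X_i$ with $|\cdot|_1\lesssim1$, and $\E\tau=\Cov W$. So Lemma~\ref{lem:moment} gives $\E\|\tau-\Cov W\|_{\max}\lesssim r$.

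\paragraph{Step 6: Conclusion.}
Let $F$ be the distribution function of $\|W\|_\infty$. It does not depend on the observed $X_i$. Fix a sample in $\mathcal A$, so that $\widehat\Gamma$ and $\hat c$ are fixed. Since $\|B_I\|_\infty\le U_E^B$, we have $\PP(\|B_I\|_\infty\le\hat c\mid\text{data})\ge1-\alpha$. Compare the law of $W$ with $N(0,\widehat\Gamma)$ by Lemma~\ref{lem:compare}, with zero shift, $\Delta=Csr$ and $\ell=CL$. This gives
\[
F(\hat c-\delta)\ge1-\alpha-\eta,\qquad\eta=C\big\{L(sr)^{1/3}+\sqrt{nh^3L}\big\}.
\]
We may assume that $\alpha+\eta<1$. Let $x_*=\min\{x:F(x)\ge1-\alpha-\eta\}$. Then $\hat c-\delta\ge x_*$ for every sample in $\mathcal A$. On $\mathcal A$, the event $U_E\ge\hat c$ therefore forces $\|W\|_\infty>x_*$, which has probability at most $\alpha+\eta$. Adding the exceptional events of Steps 1 and 3, we get, unconditionally,
\[
\PP(U_E\ge\hat c)\le\alpha+\eta+3/n .
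\]
Since $L(sr)^{1/3}=(s^2L^7/\nu)^{1/6}\ge1/n$, this is the stated bound. For the unnormalized statistics, put $\sigma_u=\tilde\sigma_u=1$ throughout. \qed

\section{PROOF OF THEOREM \ref{th:sharp}}

We keep the notation and the conditioning above. Constants may now also depend on $\gamma,S_0,a,b,\alpha$, and all $o(1)$ terms are uniform over the times allowed in Step 1. Let $G\sim N(0,\Cov W)$.

\subsection{Reduction to a Gaussian Vector}

Let $\alpha'<\alpha$ be fixed, and let $x$ depend only on the times. We claim that
\begin{equation}\label{eq:reduce}
\PP(\|G\|_\infty\le x+C/L)\ge1-\alpha'
\quad\Longrightarrow\quad
\PP(U_E\ge\hat c)\ge\PP(\|G+\mu\|_\infty>x)-o(1).
\end{equation}
On $\mathcal A$, by \eqref{eq:close}, the polynomials $\hat g_{u'}^\pm/\tilde\sigma_{u'}$ and $\hat g_u^\pm/\tilde\sigma_u$ differ by $O(sr)$ in $|\cdot|_1$. With \eqref{eq:rep}, this gives
\[
|B_{u'}-B_u|\lesssim sr\max_{t,\pm,Q}\Big|\sqrt\nu\sum_iw_i^\pm(t)Q(X_i)\xi_i\Big|+\frac1n\max_i|\xi_i|,
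\]
where $t$ runs over the times in $I$ and $Q$ over the monomials of degree at most $2$. These $e^{O(L)}$ Gaussian sums have conditional variance $O(1)$, by \eqref{eq:plug}. Since $sr\sqrt L=o(1/L)$, a union bound gives $U_E^B\le\|B_I\|_\infty+1/L$ with conditional probability $1-o(1)$. Compare both $B_I$ and $G$ with $W$ by Lemma~\ref{lem:compare}. For large $n$,
\[
\PP(U_E^B\le x\mid\text{data})\ge\PP(\|G\|_\infty\le x+C/L)-o(1)\ge1-\alpha .
\]
So $\hat c\le x$ on $\mathcal A$. By \eqref{eq:linear}, also $U_E\ge\|W+\mu\|_\infty-1/L$ on $\mathcal A$. Lemma~\ref{lem:compare} with shift $\mu$ now proves \eqref{eq:reduce}.

\subsection{Effect of the Bias}

In the model \eqref{eq:model}, $\E g_u^\pm(X_i)=\gamma(t_i-t)\Theta_{jk}(t)/(1+\gamma t)$, and $|\Theta_{jk}(t)|\asymp1$ for the tested pairs. All terms of $\mu_u$ therefore have the same sign. The observations in the middle halves of the windows give $|\mu_u|\asymp\sqrt{nh^3}$.

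Suppose that $\sum_{u\in J}\PP(|G_u|>x)\lesssim1$ for some $J\subset I$ with $|J|\gtrsim p/h$. Since $\log(p/h)\asymp L$, this forces $x\gtrsim\sqrt L$. Write $v_u=\Var G_u\asymp1$. The form of the normal density gives
\begin{equation}\label{eq:cosh}
\PP(|G_u+\mu_u|>x)=e^{-\mu_u^2/(2v_u)}\,\E\big[\cosh(\mu_uG_u/v_u)\mathbf 1\{|G_u|>x\}\big]\ge\kappa\,\PP(|G_u|>x),
\end{equation}
where $\kappa=(1-o(1))\cosh(C^{-1}\sqrt{nh^3L})$.

\paragraph{Part (a).}
Here $I=E$ and $|I|\asymp p/h$. The $G_u$ are independent, because distinct indices use disjoint windows or different blocks. For $0<\alpha'<\alpha$, choose $x$ with $\PP(\|G\|_\infty\le x)=1-\alpha'$. Then $\sum_u\PP(|G_u|>x)\le-\log(1-\alpha)$, so \eqref{eq:cosh} applies. Along a subsequence, $\kappa\ge\kappa_0>1$, with $\kappa_0$ independent of $\alpha'$. By Bernoulli's inequality,
\[
\PP(\|G+\mu\|_\infty\le x)\le\prod_u\big\{1-\kappa_0\PP(|G_u|>x)\big\}\le(1-\alpha')^{\kappa_0}.
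\]
This is less than $1-\alpha$ when $\alpha'$ is close to $\alpha$. Now apply \eqref{eq:reduce}.

\paragraph{Part (b).}
Let $D(t)=t/h+\#\{i:t_i\le t\}/\nu$. Group the indices $(t,j,k)\in I$ by the values of $(j,k)$ and $\lfloor L^3D(t)\rfloor$. Let $J$ contain one index from each group, so that $|J|\gtrsim p/h$. In the model \eqref{eq:model},
\[
W_u=\frac{\sqrt\nu}{1+\gamma t}\sum_i\big\{w_i^-(t)-w_i^+(t)\big\}Y_i^{jk},
\]
where the $Y_i^{jk}$ are centered, independent over $i$, of bounded variance, and free of $t$. So \eqref{eq:weights} gives $\Var(G_u-G_v)\lesssim L^{-3}$ within each group. By a union bound, $\|G\|_\infty\le\max_{u\in J}|G_u|+C/L$ with probability $1-o(1)$. Choose $x$ with
\[
\sum_{u\in J}\PP(|G_u|>x)=1/L .
\]
Then \eqref{eq:cosh} applies, and the hypothesis of \eqref{eq:reduce} holds with $\alpha'=\alpha/2$ for large $n$.

Two coordinates of $G$ are uncorrelated unless they use the same block at times less than $2h$ apart. Since $D$ increases by $O(1)$ over any interval of length $4h$, each index in $J$ is correlated with $O(L^3)$ others in $J$. Greedy coloring splits $J$ into $O(L^3)$ classes of independent coordinates. By \eqref{eq:cosh}, some class $J'$ satisfies
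\[
\Lambda:=\sum_{u\in J'}\PP(|G_u+\mu_u|>x)\gtrsim\kappa/L^4\to\infty,
\]
because $\sqrt{nh^3L}/\log L\to\infty$. Hence $\PP(\|G+\mu\|_\infty\le x)\le e^{-\Lambda}\to0$, and \eqref{eq:reduce} completes the proof. \qed

\end{document}
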